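# Conservative Regridding of Curved Meshes in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that integrates a piecewise polynomial field on one mesh of the sphere over every cell of a second mesh, without constructing their overlay. Edges may be great circle arcs, lines of constant latitude, or other algebraic curves, provided that the degrees and the number of constraints per cell are bounded. For $n$ cells with $\tau$-bit coefficients, all integrals and cell averages are obtained to within $\varepsilon$ in $n(\tau+\log(n/\varepsilon))^{O(1)}$ bit operations. We assume neither shape regularity nor general position, so the two meshes may cross $\Theta(n^2)$ times and may have tangent or coincident edges. We also show that exact formulas cannot be this fast: closed-form integration of data on $n$ geodesic triangles over $n$ latitude bands can require $n^2$ evaluations of elementary transcendental functions. The algorithm rests on a proof that near-tangencies between two families of disjoint curves are sparse at every scale. Our results are complexity bounds. The exponent of the logarithmic factor is large, and we report no implementation.

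## 1 Introduction

Conservative regridding transfers a field between two meshes by integrating it over each target cell. Zonal averaging is the special case in which the target cells are latitude bands. The standard method finds all intersections between source and target edges, assembles the overlay, and integrates over its faces [8, 10, 11, 18].

Chen, Ullrich, and Panetta [5] study the most delicate primitive of this method, the intersection of a great circle arc with a line of constant latitude. They show that direct evaluation can lose half the working precision near a tangency. Their compensated algorithm recovers this precision and, in large batches, runs at the speed of memory. Little can then be gained by making each intersection cheaper. The remaining cost is the *number* of intersections, which is of order $n^{3/2}$ for a quasi-uniform mesh of $n$ cells and $n$ equally spaced bands, and can be of order $n^2$ for anisotropic meshes.

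We show that accurate regridding does not have to pay for these intersections. For meshes whose cells have bounded algebraic complexity, the cost per cell is polynomial in $\log n$, the input bit length, and the number of digits requested.

The obstacle is the same tangency that causes the loss of precision in [5]. An intersection point is a singular function of two curves when they touch. Each pair of curves has its own singularities, so it is not clear that many pairs can share one series expansion. We prove that they can, because the edges within one mesh do not cross.

### 1.1 Previous Work

Overlay methods take time at least proportional to the size of the overlay. Croci and Farrell [6] prove that this size is linear when both meshes are quasi-uniform. In general it can be quadratic. Sampling avoids the overlay [14], but its cost grows as a power of $1/\varepsilon$.

The closest result is due to Moroz and Aronov [13]. They compute $\iint fg$ exactly in $O(n\log^4 n)$ arithmetic operations when $f$ and $g$ are piecewise polynomial on two *straight-line planar* triangulations, and they ask which other classes of functions can be treated. Their method uses two properties of segments: a pair crosses at most once, and the crossing point is a rational function of the data. Both fail for a great circle and a line of latitude. We obtain a near-linear bound for curved cells at any prescribed accuracy, and we show that an exact counterpart of their result is impossible on the sphere.

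For arbitrary algebraic arcs, Sharir and Zahl [16] use about $n^{3/2}$ cuts to make every pair cross at most once. Chan, Cheng, and Zheng [3] count intersections in $O(n^{3/2+\delta})$ time for any $\delta>0$. These results require no disjointness and do not address integration.

We borrow the treatment of long and short edges from the hereditary segment tree [4], and summation through moments from the fast multipole method [9]. Our regularity test is a variant of Smale's condition for Newton's method [17], and one step of its analysis adapts Pólya's factorization of linear differential equations [15]. The new ingredients are the two sparsity estimates, Lemmas 4 and 6.

### 1.2 Problem Definition

Fix an integer $D$. A *cell* is a nonempty open subset of the unit sphere defined by a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$. A *mesh* is a finite set of pairwise disjoint cells. It need not be conforming or cover the sphere. Great circles and lines of latitude correspond to inequalities of degree one.

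We are given a source mesh and a target mesh with $n$ cells in total. The field $f$ equals a polynomial $f_A$ on each source cell $A$ and vanishes elsewhere. We are also given a test polynomial $\psi$. These polynomials have degree at most $D$ in the Cartesian coordinates. All input coefficients are rationals whose numerators and denominators have at most $\tau$ bits. For floating-point data, $\tau$ thus accounts for both the significands and the range of exponents. We want the *overlap integrals*

$$\mathcal I_B=\int_B f\psi\,dS\qquad\text{for every target cell }B.$$

The choice $\psi=1$ gives conservative regridding, and other monomials give the right-hand side of a Galerkin projection.

**Theorem 1.** *Fix $D$, let $0<\varepsilon\le1/2$, and put $\Lambda=\tau+\lceil\log_2(n/\varepsilon)\rceil$. There is a deterministic algorithm that computes every $\mathcal I_B$, and every average $\mathcal I_B/\operatorname{area}(B)$, with absolute error at most $\varepsilon$ in a total of $n\Lambda^{O(1)}$ bit operations. The same holds for meshes of the planar unit square.*

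Bit operations are counted on a random access machine. Implied constants, including exponents, depend only on $D$.

A *closed-form program* is a finite computation tree over the reals. It may use real constants, comparisons, arithmetic, radicals, and *transcendental calls* to $\exp$, $\log$, the trigonometric functions, and their inverses.

**Theorem 2.** *For each $n$ there is a family of instances with $n$ geodesic triangles as source cells, $n$ latitude bands as target cells, piecewise constant $f$, and $\psi=1$, that has the following property. Any closed-form program returning the exact overlap integrals for all admissible real values of the family's parameters makes at least $n^2$ transcendental calls on some input.*

### 1.3 Outline of the Paper

Section 2 expresses overlap integrals through pairs of boundary curves, and Section 3 states the resulting summation problem. Section 4 proves Theorem 2. Section 5 develops our operations on families of disjoint curves, and Section 6 combines them to prove Theorem 1. Sections 7 and 8 give conclusions and open questions.

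## 2 Overlap Integral Formulas

We use the following facts of real algebraic computation [1]. For a first-order formula of bounded size with $\tau$-bit integer coefficients, quantifier elimination and cylindrical decomposition take $\tau^{O(1)}$ bit operations. They produce polynomials of bounded degree with $O(\tau)$-bit coefficients. A nonzero real number defined by such a formula has magnitude between $2^{-O(\tau)}$ and $2^{O(\tau)}$, and it can be computed to $p$ bits in $(\tau+p)^{O(1)}$ operations.

Up to a null set, the sphere is partitioned by 24 charts of the form

$$(x,y)\in(0,1)^2\longmapsto\frac{(x,y,1)}{\sqrt{1+x^2+y^2}},$$

each followed by a signed permutation of the coordinates. The area element is $(1+x^2+y^2)^{-3/2}dx\,dy$. We treat one chart at a time.

Cylindrical decomposition divides the part of a cell in this chart, up to a null set, into $O(1)$ *strips*

$$R=\{(x,y):x\in I,\ \varphi^-(x)<y<\varphi^+(x)\}.$$

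Here $I$ is an open interval and $0\le\varphi^-<\varphi^+\le1$ are continuous. Each boundary $\varphi$ satisfies $F(x,\varphi(x))=0$ for a square-free integer polynomial $F$ of bounded degree with $O(\tau)$-bit coefficients.

Two strips of one mesh are disjoint. At each point of their common interval, exactly one of them is therefore above the other. Both alternatives are closed conditions on $x$, so *their vertical order is constant on that interval*.

Let $R'$ be a strip of the other mesh, with interval $J$ and boundaries $\chi^\pm$. Over $I$, the indicator of $R$ equals $\mathbf 1[y<\varphi^+]-\mathbf 1[y<\varphi^-]$ almost everywhere. Multiplying the indicators of $R$ and $R'$ gives, for any polynomial $P$,

$$\iint_{R\cap R'}\partial_yP\,dx\,dy=\sum_{s,s'\in\{+,-\}}ss'\int_{I\cap J}P\big(x,\min(\varphi^s(x),\chi^{s'}(x))\big)\,dx.\tag{2.1}$$

The right side is Lipschitz in the boundary functions in the uniform norm, however they meet. This lets us perturb edges without preserving the topology of the overlay.

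## 3 Notation and Assumptions

A *dyadic interval* is an interval $[i2^{-j},(i+1)2^{-j}]\subseteq[0,1]$. An *$L$-bit dyadic number* is a multiple of $2^{-L}$ of magnitude at most $2^L$. Throughout, the integer $L$ exceeds a sufficiently large constant. For vectors and matrices, $\|\cdot\|$ is the maximum norm and its induced norm.

Let $\Phi(\theta;x)$ be a given polynomial in $x$ and a bounded number of parameters $\theta$. Assume that it has total degree at most $L$ and $L$-bit integer coefficients. A *curve* consists of a dyadic interval $I_r$ of length at least $2^{-L}$ and a polynomial $r=\Phi(\theta_r;\cdot)$, where $\theta_r$ has $L$-bit dyadic entries and $|r|\le2$ on $I_r$. A *piece* is the restriction of a curve to a dyadic subinterval.

A family of curves is *separated* if any two members with the same interval differ by at least $2^{-L}$ throughout that interval. For integers $0\le\alpha,\beta\le L$, define the symmetric kernel

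$$K(r,b)=\int_{I_r\cap I_b}x^\alpha\min(r(x),b(x))^\beta\,dx$$

on curves and pieces. The main step toward Theorem 1 is the following.

**Proposition 3.** *Let $\mathcal R$ and $\mathcal B$ be separated families with $N\le2^L$ curves in total, and let $w_r$, $r\in\mathcal R$, be $L$-bit dyadic numbers. All the sums $\sum_{r\in\mathcal R}w_rK(r,b)$, $b\in\mathcal B$, can be computed to within $2^{-L}\sum_r|w_r|$ in $NL^{O(1)}$ bit operations.*

Its proof uses two classical results.

* **Markov's inequality** [2]. On an interval of half-length $w$, a polynomial $q$ of degree at most $L$ satisfies $\max|q'|\le(L^2/w)\max|q|$.
* **Lagrange's theorem** [19]. If $e$ is analytic with $|e|\le\rho/2$ on the disc $|s|\le\rho$, then $s-e(s)$ has exactly one zero there, counted with multiplicity. This zero is $\sum_{\nu\ge1}\nu^{-1}[s^{\nu-1}]e(s)^\nu$, where brackets extract a Taylor coefficient. By Cauchy's estimate, the $\nu$th term has magnitude at most $\rho2^{-\nu}$.

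## 4 Evaluating the Overlap Integrals in Closed Form

We first show that rearranging the exact formulas cannot remove their quadratic cost. We use the Kolchin–Ostrowski theorem [12] in the following form. Let $E'$ be a field of meromorphic germs that contains $\mathbb C$ and is closed under partial differentiation. Suppose that finitely many germs have all their partial derivatives in $E'$ and are algebraically dependent over $E'$. Then some nontrivial $\mathbb C$-linear combination of them lies in $E'$.

*Proof of Theorem 2.* The parameters are $0<a_1<\dots<a_n<1$, $\ 0<z_1<\dots<z_n<1/2$, and the field values $f_1,\dots,f_n$. Set $a_0=z_0=0$ and take the cells

$$A_i=\{p_x>0,\ a_{i-1}p_z<p_y<a_ip_z\},\qquad B_j=\{z_{j-1}<p_z<z_j\}.$$

Write $t(z)=z/\sqrt{1-z^2}$ and $t_j=t(z_j)$. At height $z\in(0,1/2)$, the triangle $A_i$ occupies the longitudes between $\arcsin(a_{i-1}t(z))$ and $\arcsin(a_it(z))$. In terms of longitude $\lambda$, the area element is $d\lambda\,dz$. Hence

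$$\sum_{l\le i}\frac{\partial^2}{\partial f_l\,\partial z_j}\big(\mathcal I_{B_1}+\dots+\mathcal I_{B_j}\big)=\arcsin(a_it_j)=:\lambda_{ij}.\tag{4.1}$$

An analytic function on a ball either vanishes identically or has constant nonzero sign on a smaller ball. Apply this successively to the comparisons of the program, and to the difference between each argument and any singular point of its operation. We obtain a ball of inputs on which the program follows a single path and all intermediate values are analytic. We work with germs at its center in the coordinates $(a,t,f)$, and put $E=\mathbb C(a,t,f)$.

Let $E_0$ be the field of germs algebraic over $E$. It contains the inputs and the factors $dt_j/dz_j$. If the $l$th transcendental call returns $v=g(w)$, let $E_l$ be the field of germs algebraic over $E_{l-1}(v)$. Each $E_l$ is closed under differentiation, because $g'(w)$ is algebraic over $\mathbb C(w,v)$ and derivations extend uniquely to algebraic extensions. The last field contains the outputs, so by (4.1) it contains every $\lambda_{ij}$. Its transcendence degree over $E$ is at most the number of calls. It therefore suffices to show that the $\lambda_{ij}$ are algebraically independent over $E$.

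Let $\rho_{ij}=\sqrt{1-a_i^2t_j^2}$, and let $E'$ be generated over $E$ by these roots. Every partial derivative of $\lambda_{ij}$ lies in $E\rho_{ij}$. An algebraic dependence would thus give $G=\sum c_{ij}\lambda_{ij}\in E'$ with some constant $c_{ij}\ne0$.

The radicands are square-free and pairwise coprime, so the Galois group of $E'/E$ changes the signs of the $\rho_{ij}$ independently. It commutes with differentiation. The component of $G$ in the eigenspace $E\rho_{ij}$ therefore has the same partial derivatives as $c_{ij}\lambda_{ij}$. This makes $\arcsin(a_it_j)$ an algebraic function, a contradiction. ∎

## 5 Operators on Families of Disjoint Curves

We organize a separated family into groups whose vertical gaps vary slowly. We then show that any other curve is nearly tangent to such a group in only a few places. Away from these places, one polynomial approximates a whole range of crossings.

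### 5.1 Building Stacks

Let $T$ be a dyadic interval with left endpoint $a$. A real polynomial $\Delta$ is *flat on $T$* if

$$\Delta(a)>0\quad\text{and}\quad(32|T|)^k|\Delta^{(k)}(a)|\le\Delta(a)\ \text{ for all }k\ge1.$$

Positive constants are flat, as are positive linear combinations of flat polynomials. A *stack over $T$* is a sequence of pieces $r_1,\dots,r_m$ over $T$ whose consecutive differences $r_{j+1}-r_j$ are flat on $T$.

A single positive gap fails to be flat only near its complex roots. The next lemma controls all the gaps on one side of a curve at once, with a bound independent of their number.

**Lemma 4.** *Let $g_1,\dots,g_m$ be polynomials of degree at most $L$ with $2^{-L}\le g_1\le\dots\le g_m\le4$ on a dyadic interval $I$. For each length $\ell$, there are $O(L^7)$ dyadic intervals $T\subseteq I$ of length $\ell$ on which some $g_j$ is not flat. There are none if $\ell\le2^{-L}|I|/(256L^2)$.*

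*Proof.* Rescale so that $I=[0,1]$. Markov's inequality gives $|g_j^{(k)}|\le4(2L^2)^k$, which proves the last assertion.

In the $(L+1)$-dimensional space of polynomials of degree at most $L$, consider the symmetric convex bodies

$$C_j=\{q:|q|\le g_j\text{ on }I\}.$$

They satisfy $C_1\subseteq\dots\subseteq C_m\subseteq2^{L+2}C_1$. The indices therefore split into $O(L^2)$ consecutive groups, within each of which the volumes differ by a factor of at most 2. Let $i$ be the first index of the group containing $j$, and put $\lambda=\max_I g_j/g_i$.

Let $\pi$ be the orthogonal projection along the vector $g_j$, for any fixed inner product. If a symmetric convex body $C$ has a central chord of length $c$ in this direction, then

$$\frac{c\operatorname{vol}(\pi C)}{L+1}\le\operatorname{vol}C\le c\operatorname{vol}(\pi C).$$

Indeed, chord length is an even concave function on $\pi C$, so it lies between a cone of height $c$ and the constant $c$. The central chord of $C_j$ is $\lambda$ times as long as that of $C_i$, and $\pi C_i\subseteq\pi C_j$. Thus $\operatorname{vol}C_j\ge\lambda\operatorname{vol}C_i/(L+1)$, which gives $\lambda\le2(L+1)$. In particular,

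$$g_i\le g_j\le4Lg_i\quad\text{on }I.\tag{5.1}$$

Let $Z$ consist of $0$, $1$, and the complex roots of the first polynomial of every group. It has $O(L^3)$ points. Take $a\in I$ with $\delta=\operatorname{dist}(a,Z)>0$. Factoring $g_i$ shows that $g_i(x)\le(1+1/L)^Lg_i(a)$ when $|x-a|\le\delta/L$. On that interval, (5.1) gives $0<g_j\le11Lg_j(a)$. Markov's inequality now yields

$$|g_j^{(k)}(a)|\le11L(L^3/\delta)^kg_j(a)\le(11L^4/\delta)^kg_j(a)\qquad(k\ge1).$$

So every $g_j$ is flat on $[a,a+\ell]$ unless $a$ lies within $352L^4\ell$ of $Z$. This excludes $O(L^7)$ dyadic intervals of length $\ell$. ∎

**Lemma 5.** *A separated family of $N\le2^L$ curves can be cut into stacks in $NL^{O(1)}$ bit operations. Each curve yields $O(L^8)$ pieces, each piece has length at least $2^{-O(L)}$, and at most $L+1$ stacks lie over any one dyadic interval.*

*Proof.* For each interval $I$ that occurs, sort its curves from bottom to top. Apply the following procedure to this list, with $T=I$.

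> **Algorithm 1: BuildStacks$(T,\text{list})$**
>
> 1. Start with an empty sequence $S$ and scan the list from bottom to top.
> 2. If $S$ is empty, or the current curve minus the last member of $S$ is flat on $T$, append the current curve to $S$.
> 3. Otherwise remove the last member of $S$, and *defer* both it and the current curve.
> 4. After the scan, output $S$ if it is nonempty. If any curves were deferred, pass them in their original order to both halves of $T$.

Consecutive members of $S$ always have a flat difference, so each output is a stack. A curve $r$ is deferred at $T$ only if its gap to another curve with interval $I$ is not flat on $T$. The gaps to the curves above $r$ form a chain as in Lemma 4, and so do the gaps to the curves below. Hence $r$ is deferred $O(L^7)$ times on each of $O(L)$ levels. This bounds the number of pieces and the work. Finally, each $T$ receives at most one stack from each of the at most $L+1$ possible intervals $I\supseteq T$. ∎

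### 5.2 Locating Near-Tangencies

Fix a stack $r_1,\dots,r_m$ over $T$, and translate and rescale the variable so that $T=[0,1/32]$. Flatness now says that $|\Delta^{(k)}(0)|\le\Delta(0)$.

A *leaf* is a convex combination of two consecutive members, or a polynomial $r_1-c$ or $r_m+c$ with constant $c\ge0$. Up to sign, the difference $\Delta$ of two distinct leaves is flat. Taylor expansion at $0$ shows that a flat $\Delta$ satisfies $\Delta(t)\ge(2-e^{1/32})\Delta(0)$ on $T$, and $|\Delta^{(k)}(z)|\le e^{1/16}\Delta(0)$ for complex $|z|\le1/16$. Therefore exactly one leaf passes through each point of $T\times\mathbb R$, and any difference of leaves satisfies

$$|\Delta^{(k)}(z)|\le2|\Delta(t)|\qquad(k\ge0,\ |z|\le1/16,\ t\in T).\tag{5.2}$$

Let $b$ be a real polynomial of degree at most $L$ that is not a leaf. For $t\in T$, define

$$g_t=\big(\text{the leaf through }(t,b(t))\big)-b,\qquad h_k(t)=g_t^{(k)}(t).$$

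The leaf is held fixed in this differentiation. The vector $h=(h_1,\dots,h_L)$ never vanishes, since $g_t$ is a nonzero polynomial with $g_t(t)=0$. For $0<\sigma\le1$, call $t$ *$\sigma$-regular* if

$$\sigma^{k-1}|h_k(t)|\le2|h_1(t)|\qquad(1\le k\le L).\tag{5.3}$$

This condition implies $h_1(t)\neq0$. It expresses that $b$ is transversal to the stack at scale $\sigma$.

**Lemma 6.** *The points of $T$ that are not $\sigma$-regular can be covered by $O(L^3\log(2/\sigma))$ intervals of length $40\sigma$, regardless of the size of the stack.*

*Proof.* **A differential equation.** For $t,t'\in T$, the polynomial $g_{t'}-g_t$ is a difference of leaves whose value at $t'$ is $-g_t(t')$. By (5.2),

$$|h_k(t')-g_t^{(k)}(t')|\le2|g_t(t')|.$$

The polynomials $g_t$ form a bounded set and $g_t(t)=0$, so $h$ is Lipschitz. Dividing by $|t'-t|$ and letting $t'\to t$ gives $|h_k'-h_{k+1}|\le2|h_1|$ almost everywhere, with $h_{L+1}=0$. Thus

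$$h_k'=h_{k+1}+c_k(t)h_1,\qquad|c_k|\le2,$$

for measurable functions $c_k$. Write this as $h'=C(t)h$. The matrix $C$ has norm at most 3, ones on its superdiagonal, and zeros above its superdiagonal.

**A triangular change of variables.** Let $X'=CX$ with $X(0)=\mathrm{Id}$. Then $h=Xh(0)$ and

$$\|X-\mathrm{Id}\|\le e^{3/32}-1<1/10.$$

Each leading $k\times k$ block $X_k$ therefore satisfies $\|X_k^{-1}-\mathrm{Id}\|\le1/9$. Let row $k$ of $M$ be the last row of $X_k^{-1}$, padded with zeros. Then $M$ is lower triangular and Lipschitz, with $\|M-\mathrm{Id}\|\le1/9$ and $\|M^{-1}\|\le9/8$. Moreover, $U=MX$ is upper triangular with unit diagonal.

The vector $v=Mh=Uh(0)$ satisfies $v'=Gv$, where

$$G=U'U^{-1}=M'M^{-1}+MCM^{-1}.$$

The first expression is strictly upper triangular. The second vanishes above the superdiagonal and has superdiagonal entries $\omega_k=M_{kk}/M_{k+1,k+1}\ge4/5$. Consequently, almost everywhere,

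$$v_k'=\omega_kv_{k+1}\quad(k<L),\qquad v_L'=0.\tag{5.4}$$

If $v_{k+1}$ has at most $p$ intervals of monotonicity, it changes sign at most $p$ times, and so $v_k$ has at most $p+1$ such intervals. Hence each $v_k$ has at most $L$. With $H=\|h(0)\|$, the bounds on $M$ and $X$ also give $H/2\le\|v\|\le2H$ on $T$.

**Counting irregular points.** Suppose that $\sigma^j|v_j(t)|$ is largest at $j=1$. Since $M^{-1}$ is lower triangular, at $t$ we have

$$|h_k|\le\tfrac98\max_{j\le k}|v_j|\le\tfrac98\sigma^{1-k}|v_1|\le\tfrac54\sigma^{1-k}|h_1|,$$

and $t$ is regular. At an irregular point, the maximum is therefore attained at some index $k+1\ge2$. Put $\gamma=\sigma|v_{k+1}(t)|$ and $\delta=\sigma^LH/2$. Maximality gives $|v_k(t)|\le\gamma$ and $\delta\le\gamma$.

Set aside all points within $10\sigma$ of an endpoint of a monotonicity interval of any $v_j$, including the endpoints of $T$. These lie in $O(L^2)$ intervals of length $20\sigma$. For any remaining irregular point $t$, the function $v_{k+1}$ is monotone on $[t-10\sigma,t+10\sigma]$. On one half of this interval it keeps its sign and has magnitude at least $\gamma/\sigma$. By (5.4), $v_k$ changes there by at least $8\gamma$. So $|v_k|+\delta$ rises from at most $2\gamma$ to at least $7\gamma$, and its logarithm changes by more than 1.

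On the other hand, the total variation of $\log(|v_k|+\delta)$ on $T$ is at most

$$2L\log(1+2H/\delta)=O(L^2\log(2/\sigma)).$$

Summing over $k$, any set of remaining irregular points at mutual distances of at least $20\sigma$ has size $O(L^3\log(2/\sigma))$. Intervals of length $40\sigma$ centered on a maximal such set complete the cover. ∎

### 5.3 Integrating Against a Stack

Keep the normalization above. Call $V=[t,t+\ell]\subseteq T$ *good* if $\ell\le2^{-9}$ and $t$ is $128\ell$-regular.

**Lemma 7.** *Let $V$ be good and put $\rho=16\ell$. For every member $r$ of the stack that meets $b$ over $V$, the polynomial*

$$e_r(s)=s-\frac{(r-b)(t+s)}{h_1(t)}$$

*satisfies $|e_r(s)|\le\rho/2$ on the complex disc $|s|\le\rho$.*

*Proof.* Put $\sigma=128\ell=8\rho$. For $|s|\le\rho$, condition (5.3) gives

$$\left|\frac{g_t(t+s)}{h_1(t)}-s\right|\le2\sigma\sum_{k\ge2}\frac{(|s|/\sigma)^k}{k!}\le\frac{2|s|^2}{\sigma}\le\frac{|s|}4.$$

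Suppose that $r(t')=b(t')$ with $t'\in V$. Then $\Delta=r-b-g_t$ is a difference of leaves, and $|\Delta(t')|=|g_t(t')|\le\frac54\ell|h_1(t)|$. Since $|t+s|\le1/16$, inequality (5.2) gives $|\Delta(t+s)/h_1(t)|\le\frac52\ell<\rho/4$. Adding the two estimates proves the claim. ∎

By Lagrange's theorem, such a member meets $b$ exactly once over $V$, at

$$\xi_r=t+\sum_{\nu\ge1}\frac1\nu[s^{\nu-1}]e_r(s)^\nu.\tag{5.5}$$

The values at $s=\pm\rho$ show that $(r-b)/h_1(t)$ is negative to the left of $\xi_r$ in $V$ and positive to its right. The denominator $h_1(t)$ does not depend on $r$. Each truncation of (5.5) is therefore *one polynomial in $\theta_r$, shared by all members that meet $b$ over $V$*.

**Lemma 8.** *Let $r_1,\dots,r_m$ be a stored stack over $T$ from Lemma 5, and let $b$ be a piece over a dyadic interval $J\subseteq T$ of length at least $2^{-O(L)}$. In $L^{O(1)}$ bit operations one can compute $O(L^5)$ pairs $(S_i,Q_i)$ such that*

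$$\Big|K(r_j,b)-\sum_{i:\,j\in S_i}Q_i(\theta_{r_j})\Big|\le2^{-2L}\qquad(1\le j\le m).$$

*Each $S_i$ is a range of consecutive indices. Each $Q_i$ is a polynomial of degree $L^{O(1)}$ with $L^{O(1)}$-bit dyadic coefficients.*

*Proof.* The leaf through a given rational point is found by binary search and linear interpolation. So we can test exactly whether $b$ is a leaf and whether an interval is good.

If $b$ is a leaf, then $r_j\le b$ on $J$ for an initial range of indices, and $r_j>b$ for the rest. On each range $K(r_j,b)$ is a polynomial in $\theta_{r_j}$, and only the rounding at the end of this proof is needed.

Otherwise, bisect $J$ until each interval is good or has normalized length at most $2^{-4L}$. By Lemma 6, $O(L^4)$ intervals are bisected on each of $O(L)$ levels. Discard the $O(L^4)$ terminal intervals that are not good. The integrand of $K$ has magnitude at most $2^L$, so this costs an error of $O(L^42^{-3L})$.

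Consider a good interval $V$, which is $[x_0,x_1]$ in the original variable. Binary searches at its endpoints divide the stack into three ranges: members strictly below $b$ at both ends, members strictly above $b$ at both ends, and the rest. By the sign property following (5.5), members of the first two ranges do not meet $b$ over $V$. Their contributions are $\int_{x_0}^{x_1}x^\alpha r^\beta dx$ and $\int_{x_0}^{x_1}x^\alpha b^\beta dx$ respectively, both polynomials in $\theta_r$.

Every member of the third range meets $b$. If $h_1(t)>0$, its contribution is

$$\int_{x_0}^{\xi}x^\alpha r^\beta\,dx+\int_{\xi}^{x_1}x^\alpha b^\beta\,dx,\tag{5.6}$$

where $\xi$ is the point $\xi_r$ in the original variable. If $h_1(t)<0$, exchange $r$ and $b$. Expression (5.6) is a polynomial in $(\theta_r,\xi)$, and its $\xi$-derivative is at most $2^{L^{O(1)}}$ in magnitude for $|\xi|\le3$. This range contains all truncations of (5.5). Substituting the first $L^{O(1)}$ terms of (5.5) therefore gives a polynomial in $\theta_r$ with error at most $2^{-3L}$.

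There are boundedly many parameters, so all these polynomials have $L^{O(1)}$ coefficients. The coefficients are rationals of $L^{O(1)}$ bits and can be computed exactly. Since $\|\theta_r\|\le2^L$, rounding them to $L^{O(1)}$-bit dyadic numbers adds at most $2^{-3L}$ to each value. The total error is $O(L^52^{-3L})\le2^{-2L}$. ∎

We call one application of Lemma 8 a *query*.

## 6 Fast Overlap Integral Calculation

### 6.1 Summation

*Proof of Proposition 3.* Cut both families into stacks using Lemma 5, and give each source piece the weight of its curve. Two dyadic intervals that share more than a point are nested. Every pair of pieces that contributes to the sums therefore falls under exactly one of the following cases.

*The target interval is contained in the source interval.* For each source stack, tabulate the prefix sums of $w_{r_j}\theta_{r_j}^{\mu}$ for all monomials $\theta^\mu$ up to the degree in Lemma 8. Each target piece queries every source stack whose interval contains its own. For a returned pair $(S,Q)$, the sum $\sum_{j\in S}w_{r_j}Q(\theta_{r_j})$ is a linear combination of $L^{O(1)}$ table entries.

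*The source interval is strictly contained in the target interval.* Since $K$ is symmetric, each source piece $r$ can query the target stacks whose intervals strictly contain its own. Each target stack keeps an array of polynomials, initially zero. For a returned pair $(S,Q)$, add $w_rQ$ at the first index of $S$ and subtract it just after the last. When all queries are finished, take prefix sums of the array. Then evaluate the $j$th polynomial at the parameters of the $j$th member.

Finally, add the results over the pieces of each target curve. All this summation is exact and uses dyadic numbers of $L^{O(1)}$ bits.

There are $O(NL^8)$ pieces, and each makes $O(L^2)$ queries, so the cost is $NL^{O(1)}$. Two curves give $O(L^8)$ overlapping pairs of pieces. Each value $K(r,b)$ has thus been replaced by a number within $O(L^82^{-2L})\le2^{-L}$ of it. ∎

### 6.2 Polynomial Approximation of the Meshes

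It remains to convert the strips of Section 2 into separated families. Put $\eta=2^{-c\Lambda}$, where $c$ is a sufficiently large integer constant.

**Trimming.** For a strip over $I$, let $Z$ consist of the endpoints of $I$ and the complex zeros of $\operatorname{Res}_y(F,\partial_yF)$ for its two boundary polynomials. These are $O(1)$ points, and they include the zeros of the leading coefficient of $F$ in $y$.

Keep the maximal dyadic intervals $J\subseteq I$ of length at least $\eta$ whose midpoint $x_J$ is at distance at least $2|J|$ from $Z$. Only $O(1)$ dyadic intervals of each length violate the distance condition. So $O(\Lambda)$ intervals are kept, and they cover $I$ except for a set of length $O(\eta)$. Replace the strip by its parts over these intervals.

**Taylor approximation.** Each boundary $\varphi$ extends analytically to the disc $|x-x_J|<2|J|$. On $|x-x_J|\le|J|$, the leading coefficient of $F$ has magnitude at least $\eta^{O(1)}$, because it is a nonzero integer polynomial whose roots are at distance at least $\eta$. Cauchy's root bound gives $|\varphi|\le2^{O(\Lambda)}$ there. The Taylor polynomial at $x_J$ of some degree $d=O(\Lambda)$ therefore approximates $\varphi$ to within $\eta$ on $J$.

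**A bounded number of parameters.** Proposition 3 requires these Taylor polynomials to belong to one family with boundedly many parameters. Put $y_J=\varphi(x_J)$. Since $\partial_yF(x_J,y_J)\ne0$, we may divide by this derivative and write $F(x_J+s,y_J+w)=0$ as

$$w=\sum_{(i,j)\ne(0,0),(0,1)}\theta_{ij}s^iw^j,$$

where $(i,j)$ runs over a fixed finite set. Comparing coefficients gives $w=\sum_{\nu\ge1}W_\nu(\theta)s^\nu$ for universal polynomials $W_\nu$ with nonnegative integer coefficients. Every term has $2i+j\ge2$, so induction gives $\deg W_\nu\le2\nu-1$. The coefficients of $W_\nu$ sum to $2^{O(\nu)}$, because the implicit function theorem makes the series converge near $0$ when all $\theta_{ij}=1$. We may thus take

$$\Phi(x_J,y_J,(\theta_{ij});x)=y_J+\sum_{\nu=1}^dW_\nu(\theta)(x-x_J)^\nu,$$

which is computed once in $\Lambda^{O(1)}$ operations.

By the facts in Section 2, the parameters have magnitude at most $2^{O(\Lambda)}$ and can be approximated in polynomial time. Round them to $\Lambda^{O(1)}$ bits, so that the resulting polynomial is within $2\eta$ of $\varphi$ on $J$.

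**Separation.** The strips of one mesh over the same $J$ have a constant vertical order, which we find by comparing them at $x_J$. List their $O(n)$ boundaries from bottom to top, with repetitions. Raise the $j$th approximation by $5j\eta$, which changes only its parameter $y_J$. Consecutive approximations now differ by at least $\eta$, and each is within $O(n\eta)\le1/8$ of its true boundary.

**The integrand.** On a source cell $A$, the product of $f_A\psi$ and the area density is a sum of $O(1)$ terms. Each is a polynomial times a factor

$$(1+x^2+y^2)^{-j/2}=2^{-j/2}\Big(1+\frac{x^2+y^2-1}{2}\Big)^{-j/2},\qquad j=O(1).$$

For $0\le x\le1$ and $|y|\le9/8$, the inner fraction has magnitude at most $2/3$. Truncating the binomial series, integrating in $y$, and rounding gives a polynomial $P_A$ such that $\partial_yP_A$ is within $\eta$ of the integrand on this rectangle. It has degree $O(\Lambda)$ and $\Lambda^{O(1)}$-bit dyadic coefficients, and $|\partial_yP_A|\le2^{O(\tau)}$ on the rectangle.

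### 6.3 Error Analysis

> **Algorithm 2: Regrid**
>
> 1. In each chart, decompose the cells into strips and trim them.
> 2. Replace the boundaries by separated polynomial curves, and construct the $P_A$.
> 3. For each monomial $x^\alpha y^\beta$ occurring in the $P_A$, apply Proposition 3. The weight of a source curve is the coefficient of this monomial in its $P_A$, negated if the curve is a lower boundary.
> 4. For each target cell, add the results for its upper boundaries and subtract those for its lower boundaries, over all monomials and charts.

*Proof of Theorem 1.* By (2.1), steps 3 and 4 sum the integrals over all pairs of source and target strips. For one pair of cells, there are three approximation errors:

* Trimming removes area $O(\eta)$ and costs $2^{O(\tau)}\eta$.
* Replacing the integrand by $\partial_yP_A$ costs $O(\eta)$.
* Moving the boundaries in (2.1) by $O(n\eta)$ costs $2^{O(\tau)}n\eta$.

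The total for one target cell is at most $2^{O(\tau)}n^2\eta$, which is at most $\varepsilon/2$ when $c$ is large enough.

Each chart has $N=O(n\Lambda)$ curves and $O(\Lambda^2)$ monomials, and the weights have magnitude at most $2^{\Lambda^{O(1)}}$. We can therefore choose $L=\Lambda^{O(1)}$ so that the assumptions of Section 3 hold and the errors from all applications of Proposition 3 sum to at most $\varepsilon/2$. The cost is $n\Lambda^{O(1)}$.

For the averages, note that the supremum of the chordal radii $\le1$ of spherical caps contained in $B$ is a positive number defined by a formula of bounded size. Hence $\operatorname{area}(B)\ge2^{-O(\tau)}$. The areas are themselves overlap integrals, with the whole sphere as the source cell and $f=\psi=1$. Since $|f\psi|\le2^{O(\tau)}$, it suffices to compute numerators and denominators to within $2^{-O(\tau)}\varepsilon$ and divide. This changes $\Lambda$ by a constant factor.

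For the unit square, use the identity chart and area density 1. ∎

## 7 Conclusions

For cells and fields of bounded algebraic complexity, the bit cost of conservative regridding per cell is polynomial in $\tau+\log(n/\varepsilon)$, whatever the size of the overlay. This includes meshes made of great circle arcs and lines of constant latitude, in any degenerate position. Exact closed-form evaluation can require quadratic work even for zonal integrals. The gap arises because the crossings contribute algebraically independent terms, while disjointness within each mesh lets large groups of them share a polynomial approximation.

## 8 Future Work

We have not optimized the powers of $\Lambda$, and the algorithm as described is not competitive with overlay codes on quasi-uniform meshes. A version specialized to great circles and lines of latitude, whose curves have few parameters, could use much shorter expansions. It could also hand short ranges of crossings to the intersection routine of [5].

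Our cost depends on the input bit length, and we do not know whether this dependence can be removed from the count of arithmetic operations on real inputs. The proof also uses disjointness in both meshes. If target regions may overlap, the problem includes counting incidences between points and lines, for which superlinear lower bounds are known in a restricted model [7]. The complexity of that variant, and of regridding in three dimensions, is left open here.
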